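# Delayed Control-Affine Problems with Quadratic Cost: Convergence under an Index Condition and Sharp Small-Delay Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-endpoint minimum-energy problems for control-affine systems with a small state delay $\tau$. Bonalli, Hérissé and Trélat proved that optimal extremals converge as $\tau\to0$ when the non-delayed minimizer is unique and has no abnormal lift. We prove uniform convergence to the set of non-delayed optimal extremals under an index condition which allows several minimizers, including abnormal ones. For analytic data, this condition also gives a Hölder rate and a complete expansion of the optimal cost in rational powers of $\tau$. Almost every target satisfying the condition is nondegenerate. For nondegenerate targets and analytic data, the optimal extremal has an expansion with two boundary layers, which can be truncated with error $O(\tau^{\rho/\tau})$ for every $\rho<\min(T,\rho_*)$. Here $T$ is the horizon and $\rho_*$ is a width of analyticity of the non-delayed problem. Two examples show that neither threshold can be raised in the underlying remainder estimate. In one of them the series diverges.

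## I. Introduction

Fix integers $n,m\ge1$, numbers $M,T>0$, a history $\phi\in C^0([-M,0],\mathbb R^n)$ and a target $\bar x\in\mathbb R^n$. For $\tau\in[0,M]$ and $u\in L^2([0,T],\mathbb R^m)$, consider
$$
\dot x(t)=f(t,x(t),x(t-\tau))+g(t,x(t),x(t-\tau))\,u(t),\qquad x=\phi\ \text{ on }[-M,0].\tag{1}
$$
The vector $f(t,x,y)$ and the matrix $g(t,x,y)$ are smooth near $[0,T]\times\mathbb R^{2n}$. Problem $(\mathbf{OCP})_\tau$ is to minimize
$$
C_T(u)=\int_0^T|u(t)|^2\,dt\qquad\text{subject to }x(T)=\bar x .
$$
Its optimal cost is denoted by $V(\tau)$.

Put $H=\langle p,f+gu\rangle+p^0|u|^2$. An *extremal lift* of $(x,u)$ is a nonzero pair $(p(\cdot),p^0)$, with $p^0\le0$, such that
$$
\dot p(t)=-H_x[t]-\mathbf 1_{[0,T-\tau]}(t)\,H_y[t+\tau],\qquad H_u[t]=0.\tag{2}
$$
Here $[t]$ means evaluation at $(t,x(t),x(t-\tau),p(t),u(t))$. The lift is *abnormal* if $p^0=0$. Otherwise it is *normal*. In that case we take $p^0=-1$, so that $u=g^\top p/2$.

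System (2) is advanced while (1) is retarded, which makes shooting difficult. Bonalli, Hérissé and Trélat [1] proposed a continuation from $\tau=0$. They treat $f=f_0(x)+f_1(y)$, $g=f_2(x)$ and $m=1$, with bounded vector fields. They assume that $(\mathbf{OCP})_0$ has a unique solution, whose lift is unique and normal. They obtain existence and normality for small $\tau$, uniform convergence of $x_\tau$ and $p_\tau$, and weak convergence of $u_\tau$. Their later paper [2] covers control constraints and control delays, which are not considered here. Both papers observe that uniqueness can be dropped if one speaks of closure points. Their theorems exclude abnormal lifts and give no rate.

Boundary-layer series for equations with a small delay go back to Vasil'eva [3]; see [4] for the related slow manifolds. Sannuti and Reddy [5] constructed such series, to each fixed order, for a class of nonlinear optimal control problems. Part (c) of Theorem 1 below is of this classical type.

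This paper advances in three directions. First, abnormal minimizers are admitted, under a condition on the index of their second variation. Conditions of this kind, and the penalty argument used to exploit them, come from the theory of abnormal extrema [6], [7]. Second, for analytic data the optimal cost is expanded to all orders, with no uniqueness assumption and no second-order sufficient condition. Third, at nondegenerate targets of analytic problems, the remainder of order $N$ is bounded uniformly in $N$, with the optimal constant in the growth rate. That rate is $(N/\log N)^N$, which is familiar from the "level $1^+$" of difference equations [8]. To our knowledge, these three results are new for delayed problems.

Section II states the main theorem and an associated algorithm. Section III contains the proof. Section IV proves sharpness on two examples. Section V concludes, and Section VI collects three technical lemmas.

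## II. Assumptions, Main Result and Algorithm

Let $E(\tau,u)=x(T)$ be the end-point mapping of (1). We write $dE$ and $d^2E$ for its derivatives in $u$. We assume the following.

- $(A_1)$ There is $c>0$ such that $|f|+|g|\le c(1+|x|+|y|)$ for $t\in[0,T]$.
- $(A_2)$ Problem $(\mathbf{OCP})_0$ has an admissible control. Moreover, whenever $u$ solves $(\mathbf{OCP})_0$ and $\psi\ne0$ satisfies $\psi\cdot dE(0,u)=0$, the form $\psi\cdot d^2E(0,u)$ is negative definite on some subspace of dimension $n+1$.

The vectors $\psi$ in $(A_2)$ are the final values of abnormal lifts (Lemma 1). Under the hypotheses of [1] there are none, so those hypotheses imply $(A_1)$ and $(A_2)$.

The data are called *analytic* if $f$ and $g$ are real analytic and $\phi$ is given near $0$ by a convergent power series.

Let $\mathcal E_\tau$ be the set of triples $\gamma=(x,p,u)$ formed by a solution of $(\mathbf{OCP})_\tau$ and a normal lift. Distances between triples are taken in the uniform norm on $[0,T]$.

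Let $\mathrm{Exp}(\lambda)$ be the final state of the non-delayed normal extremal with $x(0)=\phi(0)$ and $p(0)=\lambda$. It is defined on an open set of vectors $\lambda$. A target is *nondegenerate* if the corresponding non-delayed problem has a unique solution, and this solution has a normal lift for which $d\,\mathrm{Exp}(p(0))$ is invertible.

Let $\Omega_\rho=\{t\in\mathbb C:\operatorname{dist}(t,[0,T])<\rho\}$. For analytic data and a nondegenerate target with extremal $(x,p,u)$, let $\rho_*\in(0,\infty]$ be the supremum of the numbers $\rho$ such that:

- $x$ and $p$ extend holomorphically near $\overline\Omega_\rho$;
- $(t,\xi,\eta)\mapsto(f,g)(t,x(t)+\xi,x(t)+\eta)$ extends holomorphically near $\overline\Omega_\rho\times\{(0,0)\}$.

Finally, for $N\ge2$, set
$$
\omega_N(\rho)=\Big(\frac{N}{e\,\rho\,\log N}\Big)^N .
$$

**Theorem 1.** *Assume $(A_1)$ and $(A_2)$. There are $\bar\tau,K>0$ for which the following holds.*

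**(a)** *For $0\le\tau<\bar\tau$, problem $(\mathbf{OCP})_\tau$ has a solution, and every solution has a normal lift $\gamma_\tau$ with $|p_\tau(T)|\le K$. As $\tau\to0$, uniformly over all such choices,*
$$
V(\tau)\to V(0),\qquad \operatorname{dist}(\gamma_\tau,\mathcal E_0)\to0 .
$$
*If no solution of $(\mathbf{OCP})_0$ has an abnormal lift, then $\gamma_\tau$ is the only lift of its solution, up to a scalar. In all cases, almost every target near $\bar x$ is nondegenerate.*

**(b)** *If the data are analytic, then $\operatorname{dist}(\gamma_\tau,\mathcal E_0)=O(\tau^\kappa)$ for some $\kappa>0$. There are real numbers $c_k$ and rationals $1\le q_1<q_2<\dots$, tending to infinity, such that for every $N\ge1$*
$$
V(\tau)=V(0)+\sum_{q_k<N}c_k\tau^{q_k}+O(\tau^N).
$$

**(c)** *If $\phi$ is smooth and $\bar x$ is nondegenerate, then $\mathcal E_\tau$ is a single point $\gamma_\tau$, continuous in $\tau\in[0,\bar\tau)$. There are numbers $V_k$, smooth functions $S_k$, and continuous functions $L_k,R_k$ on $[0,\infty)$ vanishing on $[k,\infty)$, such that*
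$$
\Delta_N(\tau):=\Big|V(\tau)-\sum_{k<N}V_k\tau^k\Big|+\max_{0\le t\le T}\Big|\gamma_\tau(t)-\sum_{k<N}\tau^k\Big(S_k(t)+L_k\big(\tfrac t\tau\big)+R_k\big(\tfrac{T-t}\tau\big)\Big)\Big|
$$
*is $O(\tau^N)$ for every $N$.*

**(d)** *If the data are analytic and $\bar x$ is nondegenerate, the conclusions of (c) hold, and*
$$
\limsup_{N\to\infty}\ \frac{e\log N}{N}\,|V_N|^{1/N}\le\frac1{\rho_*}.\tag{3}
$$
*For every $0<\rho<\min(T,\rho_*)$, there are $C,\tau_\rho>0$ such that*
$$
\Delta_N(\tau)\le C\,\omega_N(\rho)\,\tau^N\qquad\text{for all }N\ge2,\ 0<\tau\le\tau_\rho .\tag{4}
$$
*In particular, $\Delta_N(\tau)=O(\tau^{\rho/\tau})$ for $N=\lceil\rho\,\tau^{-1}\log(1/\tau)\rceil$.*

Part (a) contains the main theorem of [1], with uniform instead of weak convergence of the controls. By a countable covering, it also shows that almost every target satisfying $(A_2)$ is nondegenerate.

In the setting of (c), the proof gives an algorithm in which every step is a shooting problem for an ordinary differential equation. Its unknown is $z=(x,p,d)$, where $d(t)$ stands for $x(t-\tau)-x(t)$. The maps $F$ and $\mathcal G_\tau$ are defined in Section III-C.

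1. Solve $(\mathbf{OCP})_0$ and set $z^0=(x,p,0)$.
2. Given $z^k$, compute $r=\tau\mathcal G_\tau(z^k)$. Find $\lambda$ near $p(0)$ such that the solution of $\dot w=F(t,w+r(t))$, $w(0)=(\phi(0),\lambda,0)$, has first component $\bar x$ at time $T$. Set $z^{k+1}=w+r$.

For small $\tau$, all steps are well defined and the uniform error of $z^k$ is at most $(C\tau)^{k+1}$.

## III. Proof of Theorem 1

### A. Existence Theorem

We begin with a compactness property.

**(K)** *If $\tau_k\to0$, $E(\tau_k,v_k)\to\bar x$ and $\limsup C_T(v_k)\le V(0)$, then a subsequence of $(v_k)$ converges strongly in $L^2$ to a solution of $(\mathbf{OCP})_0$.*

Indeed, by Lemma 1, a weak limit $u$ satisfies $E(0,u)=\bar x$. Along the subsequence, $V(0)\le C_T(u)\le\liminf C_T(v_k)$. Hence $u$ is optimal and the norms converge, which gives strong convergence. Taking $\tau_k=0$ shows that $(\mathbf{OCP})_0$ has a solution $u_*$.

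Write $V(\tau,\xi)$ for the optimal cost with target $\xi$.

**Theorem 2.** *Under $(A_1)$ and $(A_2)$, there are $K,\delta>0$ such that, for $0\le\tau<\delta$ and $|\xi-\bar x|<\delta$, the problem with target $\xi$ has a solution and*
$$
V(\tau,\xi)=\min_{v\in L^2}\big(C_T(v)+K|E(\tau,v)-\xi|\big).\tag{5}
$$
*Every solution has a normal lift with $|p(T)|\le K$.*

**Proof:** The minimum on the right is attained, because $E(\tau,\cdot)$ is weakly sequentially continuous. We claim that, for suitable $K$ and $\delta$, every minimizer satisfies $E(\tau,v)=\xi$.

Suppose not. For each integer $k\ge1$, take $K=k$. Choose $\delta\le1/k$ so small that $k|E(\tau,u_*)-\xi|\le1/k$ for all allowed $\tau$ and $\xi$. We obtain $\tau_k\to0$, $\xi_k\to\bar x$ and minimizers $v_k$ with
$$
E(\tau_k,v_k)\ne\xi_k,\qquad C_T(v_k)+k|E(\tau_k,v_k)-\xi_k|\le V(0)+1/k .
$$
By (K), we may assume that $v_k$ converges strongly to a solution $u$ of $(\mathbf{OCP})_0$. We may also assume that the unit vectors $\psi_k$ in the direction of $E(\tau_k,v_k)-\xi_k$ converge to some $\psi$.

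The penalized functional is smooth near $v_k$. Its optimality conditions give
$$
\tfrac2k\langle v_k,w\rangle+\psi_k\cdot dE(\tau_k,v_k)w=0\qquad\text{for all }w,
$$
$$
\tfrac2k\|w\|^2+\psi_k\cdot d^2E(\tau_k,v_k)(w,w)\ge0\qquad\text{for }w\in\ker dE(\tau_k,v_k).\tag{6}
$$
By Lemma 1, $\psi\cdot dE(0,u)=0$. Let $W$ be the subspace of dimension $n+1$ provided by $(A_2)$. For large $k$, the form in (6) is negative definite on $W$. But $W$ meets $\ker dE(\tau_k,v_k)$ nontrivially, a contradiction. This proves the claim, and with it existence and (5).

Now let $u$ be any solution with target $\xi$. It minimizes (5), so directional derivatives give $|2\langle u,w\rangle|\le K|dE(\tau,u)w|$ for all $w$. Therefore $2\langle u,\cdot\rangle=\psi\cdot dE(\tau,u)$ for some $\psi$ with $|\psi|\le K$. By Lemma 1, $\psi$ is the final value of a normal lift. $\square$

### B. Convergence Theorem

We prove Theorem 1(a). Existence is given by Theorem 2.

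**Convergence.** Let $\tau_k\to0$, where $\tau_k=0$ is allowed. Let $(x_k,p_k,u_k)\in\mathcal E_{\tau_k}$ satisfy $|p_k(T)|\le K$. By (5),
$$
C_T(u_k)\le V(0)+K|E(\tau_k,u_*)-\bar x|\to V(0).
$$
By (K), along a subsequence, $u_k$ converges strongly to a solution $u$ of $(\mathbf{OCP})_0$. By Lemma 1, both $x_k$ and $x_k(\cdot-\tau_k)$ converge uniformly on $[0,T]$ to its trajectory $x$.

The same lemma bounds $p_k$ uniformly. Thus $u_k=g^\top p_k/2$ is uniformly bounded, and (2) shows that the $p_k$ are uniformly Lipschitz. Along a further subsequence, $p_k$ converges uniformly to some $p$, and then $u_k$ also converges uniformly. Passing to the limit in the integral form of (2) gives $(x,p,u)\in\mathcal E_0$.

This proves both convergence statements. More precisely, the set
$$
\mathcal E_0^K=\{\gamma\in\mathcal E_0:|p(T)|\le K\}
$$
is compact, and $\operatorname{dist}(\gamma_\tau,\mathcal E_0^K)\to0$.

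**Uniqueness of lifts.** If the limit $u$ above has no abnormal lift, then $dE(0,u)$ is onto. By Lemma 1, so is $dE(\tau_k,u_k)$ for large $k$. The lift of $u_k$ is then normal and unique. Since the sequence was arbitrary, the assertion holds for small $\bar\tau$.

**Nondegenerate targets.** This argument is standard for value functions; compare [9]. By (5), $V(0,\cdot)$ is Lipschitz near $\bar x$. By the theorems of Rademacher and Sard, almost every nearby $\xi$ is both a differentiability point of $V(0,\cdot)$ and a regular value of $\mathrm{Exp}$.

Fix such a $\xi$. By Theorem 2, each solution has a normal lift. Let $\lambda=p(0)$, and let $J_0(\lambda')$ be the cost of the non-delayed extremal issued from $\lambda'$. The multiplier identity gives $dJ_0(\lambda)=p(T)\cdot d\,\mathrm{Exp}(\lambda)$. The function $J_0-V(0,\mathrm{Exp}(\cdot))$ is nonnegative and vanishes at $\lambda$. Differentiating it gives $p(T)=\nabla_\xi V(0,\xi)$. The pair $(\xi,p(T))$ determines the extremal, so the solution is unique and $\xi$ is nondegenerate. $\square$

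### C. Expansion Theorem

From now on $\phi$ is smooth near $0$, and we extend it smoothly past $0$ (analytically for analytic data). We treat the size of the perturbation and the length of the time shift as independent parameters. The term of order $j$ in the size then involves at most $j$ shifts.

**1) An equation with no loss of derivatives.** Put $h(t,x,y,p)=\langle p,f\rangle+\frac14|g^\top p|^2$. Normal extremals are the solutions of
$$
\dot x=h_p[t],\qquad \dot p=-h_x[t]-\mathbf 1_{[0,T-\tau]}(t)\,h_y[t+\tau].\tag{7}
$$
For $z=(x,p,d)$, define
$$
F=(h_p,\,-h_x-h_y,\,0),\qquad G^+=(0,-h_y,0),\qquad G^-=(0,0,-h_p),
$$
all evaluated at $(t,x,x+d,p)$. On continuous functions, define
$$
Iw(t)=\int_0^tw,\qquad A^-w(t)=\frac1\tau\int_{\max(t-\tau,0)}^tw,\qquad A^+w(t)=\frac1\tau\int_t^{\min(t+\tau,T)}w .
$$
Let $\beta(t)=(\phi(t-\tau)-\phi(0))/\tau$ for $t\le\tau$, and $\beta(t)=0$ for $t\ge\tau$. Set
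$$
\mathcal G_\tau(z)=A^+G^+(z)+A^-G^-(z)+(0,0,\beta).
$$
In $C^0([0,T],\mathbb R^{3n})$, consider the equation
$$
z=(\phi(0),\lambda,0)+IF(z)+\varepsilon\,\mathcal G_\tau(z).\tag{8}
$$
For $\varepsilon=\tau$, its first and third components say that $x(0)=\phi(0)$, $\dot x=h_p$ and $d(t)=x(t-\tau)-x(t)$. The derivative of its second component is the adjoint equation in (7). Hence (8) with $\varepsilon=\tau$ is equivalent to (7), with $\lambda=p(0)+\int_0^\tau h_y$.

For $\varepsilon=0$, the solution $z_0(\cdot,\lambda)$ is the non-delayed extremal, with $d=0$. Let $D=\partial_zF(t,z_0)$, and let $\Phi$ be the fundamental matrix of $\dot\zeta=D\zeta$. The linearization $\zeta\mapsto\zeta-I(D\zeta)$ has the inverse
$$
\Gamma r=r+\Phi\,I(\Phi^{-1}Dr).\tag{9}
$$
We use (8) in two ways.

- *Free family.* The parameter $\lambda$ ranges over a compact subset $B$ of the domain of $\mathrm{Exp}$.
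- *Pinned family.* The target is nondegenerate, with initial adjoint vector $\lambda_0$. We add the condition $x(T)=\bar x$ and treat $\lambda$ as an unknown near $\lambda_0$.

In the pinned case the linearized problem is again invertible. Its solution with zero final state is
$$
\widetilde\Gamma r=\Gamma r-\partial_\lambda z_0\,\big(d\,\mathrm{Exp}(\lambda_0)\big)^{-1}(\Gamma r)_x(T),\tag{10}
$$
where the subscript denotes the first component.

In either case, replace $\varepsilon\mathcal G_\tau(z)$ in (8) by a small continuous function $r$. The implicit function theorem gives a solution $\mathcal Z(r)$, unique in a ball of fixed radius about $z_0$. The map $\mathcal Z$ is smooth and independent of $\tau$. Equation (8) becomes
$$
z=\mathcal Z(\varepsilon\mathcal G_\tau(z)).
$$
Since $\|A^\pm\|\le1$ and $\beta$ is bounded, $\mathcal G_\tau$ and each of its derivatives are bounded on the ball, uniformly in small $\tau$. So, for small $|\varepsilon|$, the right side is a contraction of ratio $O(|\varepsilon|)$.

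Its fixed point $z(\varepsilon,\tau)$ is continuous in $\tau>0$ and smooth in $\varepsilon$. Each $\varepsilon$-derivative is bounded uniformly in $\tau$ and $\lambda\in B$. For analytic data, the same argument applies to complex-valued functions. The fixed point is then holomorphic and uniformly bounded on a disc in $\varepsilon$ that does not depend on $\tau$.

The Taylor coefficients $z_j$ in $\varepsilon$ satisfy, for $j\ge1$,
$$
z_j=\Gamma\big(IF_j+A^+G^+_{j-1}+A^-G^-_{j-1}+\mathbf 1_{j=1}(0,0,\beta)\big),\tag{11}
$$
with $\widetilde\Gamma$ in place of $\Gamma$ in the pinned case. Here $G^\pm_j$ is the coefficient of $\varepsilon^j$ in $G^\pm(z)$. Likewise, $F_j$ is the coefficient of $\varepsilon^j$ in $F(z)-D(z-z_0)$, and it involves only $z_0,\dots,z_{j-1}$.

**2) A graded algebra of boundary layers.** Let $\mathcal C_j$ be the space of continuous functions on $[0,\infty)$ that vanish on $[j,\infty)$, with the uniform norm. Let $\mathcal A_j$ be the space of germs of triples $\mathbf a=(S,L,R)$ such that:

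- $S(\tau,t)$ is smooth near $\{0\}\times[0,T]$;
- $L(\tau,\cdot)$ and $R(\tau,\cdot)$ are smooth functions of $\tau$ near $0$, with values in $\mathcal C_j$.

For the free family, we also require joint smoothness in $\lambda$ near $B$. For analytic data, "smooth" is replaced by "analytic". Vectors and matrices are treated componentwise.

For small $\tau>0$, a triple *represents* the function
$$
\Pi_\tau\mathbf a(\tau):\ t\mapsto S(\tau,t)+L\big(\tau,\tfrac t\tau\big)+R\big(\tau,\tfrac{T-t}\tau\big).
$$
We define operations on triples, omitting the argument $\tau$ and writing $s$ for the layer variable.

The product $\mathcal A_i\times\mathcal A_j\to\mathcal A_{i+j}$ is
$$
\mathbf a\tilde{\mathbf a}=\big(S\tilde S,\ \ S(\tau s)\tilde L+L\tilde S(\tau s)+L\tilde L,\ \ S(T-\tau s)\tilde R+R\tilde S(T-\tau s)+R\tilde R\big).
$$
A term is taken to be zero wherever its layer factor vanishes. This triple represents the product of functions when $(i+j)\tau\le T$, because opposite layers then do not overlap.

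The operators $I:\mathcal A_j\to\mathcal A_j$ and $A^-:\mathcal A_j\to\mathcal A_{j+1}$ are
$$
I\mathbf a=\Big(\int_0^tS+\tau\int_0^\infty L,\ \ -\tau\int_s^\infty L,\ \ \tau\int_s^\infty R\Big),
$$
$$
A^-\mathbf a=\Big(\int_0^1S(t-\tau\theta)\,d\theta,\ \ \int_{\max(s-1,0)}^sL-\int_{\min(s-1,0)}^0S(\tau\sigma)\,d\sigma,\ \ \int_s^{s+1}R\Big).
$$
The operator $A^+$ is obtained from $A^-$ by the reflection $t\mapsto T-t$. Evaluation at $T$ sends $\mathbf a$ to $(S(T)+R(0),0,0)\in\mathcal A_j$. By a change of variables, all of these represent the corresponding operations on functions when $j\tau\le T$.

We also need norms. Given $\rho,\delta_0>0$, let $\mathcal A_j^\rho$ consist of the triples for which:

- $S$ is bounded and holomorphic on $\{|\tau|<\delta_0,\ \operatorname{dist}(t,[0,T])+j|\tau|<\rho\}$;
- $L$ and $R$ are bounded and holomorphic, with values in complex $\mathcal C_j$, on $\{|\tau|<\delta_0,\ j|\tau|<\rho\}$.

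Let $\|\mathbf a\|_j$ be the sum of the three suprema. Then
$$
\|\mathbf a\tilde{\mathbf a}\|_{i+j}\le\|\mathbf a\|_i\|\tilde{\mathbf a}\|_j,\qquad \|I\mathbf a\|_j\le(T+2\rho)\|\mathbf a\|_j,\qquad \|A^\pm\mathbf a\|_{j+1}\le2\|\mathbf a\|_j,\tag{12}
$$
and evaluation at $T$ has norm at most $1$.

For the first bound, $S(\tau s)\tilde L(s)$ involves only $s\le j$, and for these $s$
$$
\operatorname{dist}(\tau s,[0,T])+i|\tau|\le(i+j)|\tau|<\rho .
$$
The other mixed terms are handled in the same way. For the second bound, integrate $S$ along a segment in its convex $t$-domain, and use $j|\tau|<\rho$ for the layers. For the third, a shift by $\tau\theta$ increases the distance to $[0,T]$ by at most $|\tau|$. The constants in (12) do not depend on the degree.

**3) The coefficients.** To $z(\varepsilon,\tau)$ we attach $u=g(t,x,x+d)^\top p/2$ and the vector
$$
\mathcal Y(\varepsilon,\tau)=\big(x,\ p,\ u,\ x(T),\ C_T(u)\big).
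$$

**Theorem 3.** *For either family, there are $\mathbf y_j\in\mathcal A_j$ such that, for each $N\ge1$ and all small $\varepsilon,\tau>0$,*
$$
\Big\|\mathcal Y(\varepsilon,\tau)-\sum_{j<N}\varepsilon^j\,\Pi_\tau\mathbf y_j(\tau)\Big\|_{C^0}\le C_N\,\varepsilon^N,\tag{13}
$$
*uniformly in $\lambda\in B$ for the free family. The last two components of $\mathbf y_j$ have no layers and do not depend on $t$.*

*For the pinned family with analytic data and $\rho<\rho_*$, there are $C,\delta_0>0$ such that $\mathbf y_j\in\mathcal A_j^\rho$ and $\|\mathbf y_j\|_j\le C^{j+1}$. In that case, (13) holds with $C_N=C^{N+1}$ whenever $\varepsilon,\tau<\delta_0$ and $(N-1)\tau<\min(\rho,T)$.*

**Proof:** The functions $z_0$, $\partial_\lambda z_0$, $\Phi^{\pm1}$ and the derivatives of $F,G^\pm$ along $z_0$ belong to $\mathcal A_0$. By (9) and (10), $\Gamma$ and $\widetilde\Gamma$ therefore act on each $\mathcal A_j$. The function $\beta$ is represented in $\mathcal A_1$ by the left layer
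$$
\mathbf 1_{s\le1}\,(s-1)\int_0^1\phi'(\theta\tau(s-1))\,d\theta .
$$
Hence (11) defines inductively triples $\mathbf z_j\in\mathcal A_j$ that represent $z_j$. The triples $\mathbf y_j$ are obtained from them by products, integration and evaluation at $T$. Taylor's formula in $\varepsilon$ gives (13).

Now consider the pinned family with analytic data and $\rho<\rho_*$. The maps $F$, $G^\pm$, $g^\top p/2$ and $|g^\top p|^2/4$, evaluated at $(t,z_0(t)+\zeta)$, are bounded and holomorphic for $t\in\Omega_\rho$ and small $\zeta$. By Cauchy's inequalities, their Taylor coefficients of degree $k$ in $\zeta$ have total norm at most $c^{k+1}$ in $\mathcal A_0^\rho$, for some $c$. For small $\delta_0$, the layer representing $\beta$ lies in $\mathcal A_1^\rho$.

By (11) and (12), there is $c'$ such that the formal series $Z(\varepsilon)=\sum_{j\ge1}\|\mathbf z_j\|_j\,\varepsilon^j$ satisfies, coefficient by coefficient,
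$$
Z\ \preceq\ c'\,\frac{Z^2+\varepsilon}{1-cZ}.
$$
By the implicit function theorem, the corresponding equality has an analytic solution vanishing at $\varepsilon=0$. By induction on the degree, this solution dominates $Z$. Thus $Z$ converges near $0$. The series $\sum\|\mathbf y_j\|_j\varepsilon^j$ is dominated by a multiple of $1/(1-cZ)$, so $\|\mathbf y_j\|_j\le C^{j+1}$.

All representations of degree $j$ are valid when $\tau<\delta_0$ and $j\tau<\min(\rho,T)$. The last assertion then follows from Cauchy's estimates in $\varepsilon$, on the fixed disc of step 1, after decreasing $\delta_0$. $\square$

**Proof of Theorem 1(b):** Choose for $B$ a finite union of closed balls, inside the domain of $\mathrm{Exp}$, whose interior contains $\{p(0):\gamma\in\mathcal E_0^K\}$. Let $X(\tau,\lambda)$ and $J(\tau,\lambda)$ be the final state and the cost of the free family at $\varepsilon=\tau$.

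Each $\gamma_\tau$ gives a solution of (8), with parameter $\lambda_\tau=p_\tau(0)+O(\tau)$. By Section III-B, for small $\tau$ we have $\lambda_\tau\in B$, and this solution lies in the ball of uniqueness about $z_0(\cdot,\lambda_\tau)$. So $\gamma_\tau$ belongs to the free family. Together with (5), this gives
$$
V(\tau)=\min_{\lambda\in B}\big(J(\tau,\lambda)+K|X(\tau,\lambda)-\bar x|\big).\tag{14}
$$
By Theorem 3, $J$ and $X$ agree, up to a uniform $O(\tau^N)$, with functions analytic near $\{0\}\times B$. Substitute these functions in (14) and call the result $V^{(N)}$. Then $V=V^{(N)}+O(\tau^N)$.

On a small closed interval $[0,\tau_N]$, the function $V^{(N)}$ is Lipschitz. It is also subanalytic, being the minimum of a continuous subanalytic function over a compact subanalytic set. A continuous subanalytic function of one variable is given near $0^+$ by a convergent Puiseux series [10], [11]. For $N'>N$, the series of $V^{(N)}$ and $V^{(N')}$ have the same finitely many terms of exponent below $N$. This proves the expansion, with $V(\tau)-V(0)=O(\tau)$.

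Next, the analytic function
$$
\Psi(\lambda)=|\mathrm{Exp}(\lambda)-\bar x|^2+|J_0(\lambda)-V(0)|^2
$$
satisfies $\Psi(\lambda_\tau)=O(\tau^2)$. Its zeros are initial adjoint vectors of elements of $\mathcal E_0$. The Łojasiewicz inequality [10] gives $\kappa\in(0,1]$ such that
$$
\operatorname{dist}(\lambda,B\cap\Psi^{-1}(0))\le C\,\Psi(\lambda)^{\kappa/2}\qquad\text{on }B .
$$
The triple $\gamma_\tau$ is within $O(\tau)$ of the non-delayed extremal issued from $\lambda_\tau$, and non-delayed extremals are Lipschitz in $\lambda\in B$. The rate follows. $\square$

**Proof of Theorem 1(c):** The map $\mathrm{Exp}$ factors through $E(0,\cdot)$. Thus $dE$ is onto at the non-delayed solution, which has no abnormal lift. By (a), every element of $\mathcal E_\tau$ is close to the single element of $\mathcal E_0$. It must therefore be given by the pinned family at $\varepsilon=\tau$. This proves uniqueness and continuity.

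Put $\varepsilon=\tau$ in (13), and expand each $\mathbf y_j(\tau)$ in $\tau$ at fixed $t$ and $s$. The coefficient of $\tau^k$ involves only $j\le k$, so its layers lie in $\mathcal C_k$. This gives $\Delta_N=O(\tau^N)$.

The algorithm of Section II iterates the contraction of step 1. Its ratio and its initial error are both $O(\tau)$, which gives the stated error bound. $\square$

**Proof of Theorem 1(d):** Restrict the first entry of each triple $\mathbf y_j$ to real $t\in[0,T]$. Then $\mathbf y_j$ is holomorphic on $|\tau|<\min(\delta_0,\rho/j)$, with values in
$$
C^0([0,T])\times C_b([0,\infty))\times C_b([0,\infty)),
$$
and it is bounded by $C^{j+1}$. On this space, with the sum norm, $\|\Pi_\tau\|\le1$.

The first part of Lemma 2, applied for every $\rho<\rho_*$, gives (3). Its second part and (13), applied for every $\rho<\min(T,\rho_*)$, give (4).

For $N=\lceil\rho\tau^{-1}\log(1/\tau)\rceil$ and small $\tau$, we have $N\tau\le\rho\log N$. Hence
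$$
\omega_N(\rho)\,\tau^N\le e^{-N}\le\tau^{\rho/\tau}.\tag{15}
$$
This completes the proof of Theorem 1. $\square$

### D. Remarks

*Assumption $(A_2)$ is strictly weaker than normality, and its index condition cannot be omitted.* Take $T=1$, $\phi\equiv(0,1)$, $\bar x=(0,e)$ and
$$
\dot x_1=u,\qquad \dot x_2=x_2(t-\tau)+(x_2-c)\sin^2x_1 .
$$
The only solution of $(\mathbf{OCP})_0$ is $u=0$. Its abnormal multipliers are the positive multiples of $\psi=(0,\pm1)$, and
$$
\psi\cdot d^2E(0,0)(w,w)=\pm2\int_0^1e^{1-t}(e^t-c)\Big(\int_0^tw\Big)^2dt .
$$
For $c=2$, the weight changes sign, so both forms have infinite index. Parts (a) and (b) apply, although the normality assumption of [1], [2] fails. For $c=3$, comparison with $\dot y=y(t-\tau)$ gives $x_2(1)<e$ for every control and every $\tau>0$. The delayed problem then has no admissible control.

*A condition valid for all reachable targets.* Let $g_i$ be the columns of $x\mapsto g(0,x,x)$. Suppose that the $g_i$ and the brackets $[g_i,g_j]$ span $\mathbb R^n$ at $\phi(0)$. Then $(A_2)$ holds for every target reachable at $\tau=0$.

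This is the classical argument for the Goh condition; see [7]. Take $w(t)=\eta^{-1/2}W'(t/\eta)$, with $W\in C_c^\infty((0,1),\mathbb R^m)$. As $\eta\to0$, the first variation of the state is $\eta^{1/2}\big(\sum_jW_j(t/\eta)\,g_j(\phi(0))+o(1)\big)$, uniformly on $[0,T]$. Therefore
$$
\eta^{-1}\psi\cdot d^2E(0,u)(w,w)\longrightarrow2\sum_{i<j}\big\langle p(0),(dg_i\,g_j-dg_j\,g_i)(\phi(0))\big\rangle\int_0^1W_i'W_j .
$$
For an abnormal lift, $p(0)\ne0$ annihilates every $g_i(\phi(0))$, so one of these coefficients is nonzero. The corresponding area form has infinite positive and negative index, and $(A_2)$ follows.

## IV. Two Extremal Examples

Consider the scalar system
$$
\dot x(t)=\alpha(t)\,x(t-\tau)+u(t),\qquad\phi\equiv1 .
$$
It satisfies $(A_1)$. Its end-point mapping is affine and onto, so every target satisfies $(A_2)$ and is nondegenerate.

**Theorem 4.** *Each of the following holds for all targets, with at most two exceptions.*

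1. *If $\alpha\equiv-1$, then $\rho_*=\infty$ and (4) fails for every $\rho>T$.*
2. *If $\alpha(t)=(t+a)^{-2}$ with $a>0$, then $\rho_*=a$ and equality holds in (3). In particular, $\sum V_N\tau^N$ diverges for every $\tau\ne0$, and (4) fails for every $\rho>\rho_*$.*

**Proof:** The values of $\rho_*$ are immediate, because the extremal equations are linear.

Let $Y(\tau)$ be the final state for $u=0$. Let $W(\tau)=\int_0^Tp^2\,dt$, where $p$ solves the adjoint equation with $p(T)=1$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$
V(\tau)=\frac{(\bar x-Y(\tau))^2}{W(\tau)}.
$$
We use the classes $\mathcal P_\rho$ and $\mathcal Q_\rho$ of Lemma 3. Suppose that $V$ belongs to one of them for three distinct targets. By interpolation in $\bar x$, so do $1/W$ and $Y/W$. Since $W(0)>0$ and $Y(0)>0$, Lemma 3 puts $Y$ and $\log Y$ in the same class. It thus suffices to prove that $Y\notin\mathcal Q_T$ in case 1, and that $\log Y\notin\mathcal P_a$ in case 2.

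**Case 1.** The method of steps gives
$$
Y(\tau)=\sum_{k\ge0}\frac{(-1)^k}{k!}\big(T-(k-1)\tau\big)_+^k .
$$
Let $\widetilde Y$ be the same sum without positive parts. It is holomorphic for $|\tau|<1/e$, and
$$
\widetilde Y(\tau)-Y(\tau)=\sum_{(k-1)\tau>T}\frac{((k-1)\tau-T)^k}{k!}.
$$
This difference is at most $\sum_{k>T/\tau}(e\tau)^k$, so its asymptotic series is zero. If $Y\in\mathcal Q_T$, then (15) gives $\widetilde Y-Y=O(\tau^{\rho/\tau})$ for some $\rho>T$.

Choose $\rho'\in(T,\rho)$ and keep only the term $k=\lceil\rho'/\tau\rceil+1$. All terms are positive, so
$$
\widetilde Y-Y\ge\Big(\frac{\rho'-T}{k}\Big)^k=\tau^{(\rho'+o(1))/\tau}.
$$
This is a contradiction.

**Case 2.** We use a rooted-tree expansion. Let $\alpha_+$ equal $\alpha$ for $t\ge0$ and $0$ for $t<0$. If $v$ solves
$$
v(t)=\alpha_+(t)\exp\Big(-\tau\int_0^1v(t-\tau\theta)\,d\theta\Big),
$$
then $\exp\int_0^tv$ is the uncontrolled trajectory. We seek $v=\sum_{k\ge1}(-\tau)^{k-1}v_k$. This leads to $v_1=\alpha_+$ and, for $k\ge2$,
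$$
v_k(t)=\alpha_+(t)\sum_{l\ge1}\frac1{l!}\sum_{k_1+\dots+k_l=k-1}\ \prod_{i=1}^l\int_0^1v_{k_i}(t-\tau\theta)\,d\theta .
$$
By induction,
$$
v_k(t)=\int\prod_{i=1}^k\alpha_+(t-\tau\theta_i)\,d\nu_k(\theta),
$$
where $\nu_k$ is a positive measure on $\{\theta\in[0,k-1]^k:\theta_1=0\}$, independent of $\tau$.

The generating function $\mu(\varepsilon)$ of the masses of the $\nu_k$ satisfies $\mu=\varepsilon e^\mu$. So $\nu_k$ has mass $k^{k-1}/k!\le e^k$. The series for $v$ therefore converges absolutely and uniformly for small $\tau$, and it solves the equation.

Put $\Theta=\max_i\theta_i$. Keeping only $l=1$ at each stage of the recursion gives
$$
\nu_k\{\Theta\ge(1-\eta)(k-1)\}\ge\eta^{k-1},\qquad0<\eta<1 .\tag{16}
$$
For $(k-1)\tau\le T$, we have $\int_0^Tv_k=P_k(\tau)-Q_k(\tau)$, where
$$
P_k=\int\!\!\int_0^\infty\prod_i\alpha\big(t+\tau(\Theta-\theta_i)\big)\,dt\,d\nu_k,\qquad Q_k=\int\!\!\int_T^\infty\prod_i\alpha(t-\tau\theta_i)\,dt\,d\nu_k .
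$$
The asymptotic series of $\log Y$ is thus the formal sum $\sum_k(-\tau)^{k-1}(P_k-Q_k)$.

The function $Q_k$ is holomorphic and bounded by $C^k$ for $(k-1)|\tau|<a+T/2$. By Lemma 2, the total contribution of the $Q_k$ to the coefficient of $(-\tau)^N$ has modulus at most $(1+o(1))^N\omega_N(a+T/2)$.

Each factor in $P_k$ has nonnegative Taylor coefficients in $-\tau$. So we may bound the contribution of the $P_k$ from below by a single term. Take $k=j+1$, with $j=\lfloor N/\log N\rfloor$. Expand the factor $i=1$ to order $N-j$ and the other factors to order zero. By (16), the contribution is at least
$$
\eta^j\big((1-\eta)j\big)^{N-j}\int_0^\infty(t+a)^{-N-j-2}\,dt=(1-\eta+o(1))^N\,\omega_N(a),
$$
where we used $j^{-j/N}\to1/e$. For small $\eta$, this dominates the contribution of the $Q_k$. Since $\eta$ is arbitrary, $\log Y\notin\mathcal P_a$.

Finally, (4) implies $|V_N|\le C\omega_N(\rho)$, so it fails for $\rho>a$. $\square$

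## V. Conclusion and Perspectives

Existence and convergence for small delays survive abnormal lifts, provided that their second variations have index greater than $n$. For analytic data, the optimal cost then has a complete expansion. At nondegenerate targets, the accuracy of the series is limited by two effects. One is the meeting of the two boundary layers, which gives the threshold $T$. The other is the presence of complex singularities, which gives the threshold $\rho_*$.

Several questions remain open. Our divergent example depends on time, and we have not determined whether equality can hold in (3) for an autonomous system with $\rho_*<\infty$. We have no analogue of (4) at degenerate targets. Control constraints would also require new arguments, since switching times may create interior layers.

## VI. Appendix

**Lemma 1.** *Assume $(A_1)$. The mapping $E(\tau,\cdot)$ is defined and smooth on $L^2$, and the following holds.*

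1. *If $\tau_k\to\tau$ and $u_k\rightharpoonup u$ weakly, the trajectories converge uniformly on $[-M,T]$.*
2. *If moreover $u_k\to u$ strongly, then $dE(\tau_k,u_k)w\to dE(\tau,u)w$ and $d^2E(\tau_k,u_k)(w,w')\to d^2E(\tau,u)(w,w')$ for all $w,w'$.*
3. *The differential equation in (2) has a unique solution with $p(T)=\psi$. It satisfies $\|p\|_{C^0}\le C|\psi|$, uniformly in $\tau$ and for $u$ in bounded sets. Moreover,*
$$
\psi\cdot dE(\tau,u)w=\int_0^T\langle p,gw\rangle\,dt .
$$

*In particular, lifts correspond to nonzero pairs $(\psi,p^0)$ with $p^0\le0$ and $\psi\cdot dE+p^0dC_T=0$.*

**Proof:** Gronwall's inequality, applied to $\sup_{s\le t}|x(s)|$, gives global existence. It also bounds the trajectories in $H^1(0,T)$, uniformly in $\tau$ and for bounded controls. They are therefore relatively compact in $C^0$. In the situation of item 1, every uniform limit solves the limiting integral equation. Uniqueness for that equation proves item 1.

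Smoothness follows from the implicit function theorem applied to the integral equation. Its linearization is
$$
\dot\xi=A\xi+B\,\xi(\cdot-\tau)+r,\qquad\xi=0\ \text{ for }t\le0,
$$
with $A=\partial_x(f+gu)$ and $B=\partial_y(f+gu)$ in $L^1$. Gronwall's inequality gives $\|\xi\|_{C^0}\le C\|r\|_{L^1}$.

Suppose that $\tau_k\to\tau$ and that $(A_k,B_k,r_k)\to(A,B,r)$ in $L^1$. Then $\xi_k-\xi$ solves the $k$-th equation with source
$$
(A_k-A)\xi+B_k\,\xi(\cdot-\tau_k)-B\,\xi(\cdot-\tau)+r_k-r .
$$
This source tends to $0$ in $L^1$, so $\xi_k\to\xi$ uniformly. We apply this first to the first variations, whose sources are $gw$ and $gw'$. The source of the second variation is bilinear in these variations, their delayed values and $w,w'$, and it then also converges in $L^1$. This proves item 2.

For item 3, solve the adjoint equation backwards and apply Gronwall's inequality. Then integrate $\frac d{dt}\langle p,\xi\rangle$ with $r=gw$. The two terms containing $B$ cancel after a shift of the variable. $\square$

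**Lemma 2.** *Let $C\ge1$ and $\rho,\delta_0>0$, and put $\delta_j=\min(\delta_0,\rho/j)$ for $j\ge1$. For $j\ge0$, let $b_j$ be holomorphic on $|\tau|<\delta_j$, with values in a Banach space, and bounded by $C^{j+1}$. Define $G_k$ by the formal identity $\sum_j\tau^jb_j(\tau)=\sum_kG_k\tau^k$. Then*
$$
\|G_N\|\le(1+o(1))^N\omega_N(\rho).
$$
*Suppose also that $\Pi_\tau$ are linear maps of norm at most $1$, and that a function $G$ satisfies*
$$
\Big\|G(\tau)-\Pi_\tau\sum_{j<J}\tau^jb_j(\tau)\Big\|\le C^{J+1}\tau^J
$$
*whenever $J\ge1$, $0<\tau<\delta_0$ and $(J-1)\tau<\rho$. Then, for every $0<\rho'<\rho$, there are $C',\tau'>0$ such that*
$$
\Big\|G(\tau)-\Pi_\tau\sum_{k<N}G_k\tau^k\Big\|\le C'\omega_N(\rho')\,\tau^N\qquad\text{for all }N\ge2,\ 0<\tau\le\tau'.
$$

**Proof:** By Cauchy's inequalities,
$$
\|G_N\|\le\Sigma_N:=\sum_{j=0}^NC^{j+1}\delta_j^{\,j-N}.
$$
The terms with $\delta_j=\delta_0$ grow at most exponentially in $N$. For the others, write $j=\sigma N/\log N$. Then
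$$
\frac1N\log\big(C^j(j/\rho)^{N-j}\big)=\log\frac N{\rho\log N}+\log\sigma-\sigma\,\frac{\log(j/(C\rho))}{\log N}.
$$
If $\sigma\le1/e$, the last two terms sum to at most $-1+o(1)$. If $\sigma\ge1/e$, they sum to at most $\log\sigma-(1-o(1))\sigma\le-1+o(1)$. Both bounds are uniform in $j$. Hence $\Sigma_N\le(1+o(1))^N\omega_N(\rho)$.

For the second part, fix $\theta\in(\rho'/\rho,1)$ and let $\tau\le\theta\delta_0$. Let $J$ be the smaller of $N$ and the least $j$ with $j\tau>\theta\rho$. There are three kinds of error.

- For $j<J$, we have $\tau\le\theta\delta_j$. The Taylor remainder of order $N$ of $\tau^jb_j$ is at most $(1-\theta)^{-1}C^{j+1}\delta_j^{\,j-N}\tau^N$.
- For $J\le j<N$, we have $\tau>\theta\delta_j$. The Taylor polynomial of degree less than $N$ of $\tau^jb_j$ is at most $NC^{j+1}(\theta\delta_j)^{j-N}\tau^N$.
- The assumed error $C^{J+1}\tau^J$ is at most $C^{J+1}(\theta\delta_J)^{J-N}\tau^N$, because either $J=N$ or $\tau>\theta\delta_J$.

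Their sum is at most $(1-\theta)^{-1}N\theta^{-N}\Sigma_N\tau^N$. Since $\theta\rho>\rho'$, the result follows. $\square$

For the last lemma, consider bounded functions $G$ on some interval $(0,\tau_0]$ that have an asymptotic series $\sum G_k\tau^k$. Set
$$
[G]_N=\sup_{0<\tau\le\tau_0}\tau^{-N}\Big|G(\tau)-\sum_{k<N}G_k\tau^k\Big| .
$$
Let $\mathcal P_\rho$ be the class of those $G$ with $|G_N|=O(\omega_N(\rho'))$ for some $\rho'>\rho$. Let $\mathcal Q_\rho$ be the class of those $G$ with $[G]_N=O(\omega_N(\rho'))$ for some $\rho'>\rho$ and some $\tau_0>0$.

**Lemma 3.** *The classes $\mathcal P_\rho$ and $\mathcal Q_\rho$ are algebras. If $G$ belongs to one of them and $\chi$ is analytic at $G_0$, then $\chi\circ G$ belongs to the same class.*

**Proof:** Given finitely many elements of a class, take a common $\rho'$ and choose $\rho''\in(\rho,\rho')$. For $A\ge1$, put
$$
w_N=\max\Big(A,\ \frac N{e\rho''\log(N+2)}\Big)^N .
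$$
The sequence $w_N^{1/N}$ is nondecreasing, so $w_iw_j\le w_{i+j}$. Also, $w_N=(1+o(1))^N\omega_N(\rho'')$.

We have $|G_N|\le[G]_N$. Expanding the first factor of a product gives $[G\tilde G]_N\le\sum_{j\le N}[G]_j[\tilde G]_{N-j}$. Hence
$$
\sum_{N\ge0}\frac{|G_N|}{w_N}\qquad\text{and}\qquad\sum_{N\ge0}\frac{[G]_N}{w_N}
$$
are Banach algebra norms, on formal series and on functions respectively. The relevant norm is finite on the given elements, and its finiteness implies membership in the class. This proves the first assertion.

By dominated convergence, the norm of $G-G_0$ becomes arbitrarily small when $\tau_0$ is small and $A$ is large. The Taylor series of $\chi$ at $G_0$, evaluated at $G$, then converges in that norm. $\square$

## References

[1] R. Bonalli, B. Hérissé, E. Trélat. *Solving Optimal Control Problems for Delayed Control-Affine Systems with Quadratic Cost by Numerical Continuation*. arXiv:1703.05115 (2017).

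[2] R. Bonalli, B. Hérissé, E. Trélat. *Continuity of Pontryagin extremals with respect to delays in nonlinear optimal control*. SIAM J. Control Optim. 57 (2019); arXiv:1805.11990.

[3] A. B. Vasil'eva. *Asymptotics of solutions of differential-difference equations in the case of a small deviation of the argument* (in Russian). Zh. Vychisl. Mat. Mat. Fiz. 2 (1962).

[4] C. Chicone. *Inertial and slow manifolds for delay equations with small delays*. J. Differential Equations 190 (2003).

[5] P. Sannuti, P. B. Reddy. *Asymptotic series solution of optimal systems with small time delay*. IEEE Trans. Automat. Control 18 (1973).

[6] A. V. Arutyunov. *Second-order conditions in extremal problems with finite-dimensional range. 2-normal maps*. Izv. Math. 60 (1996), 39–65.

[7] A. A. Agrachev, A. V. Sarychev. *Abnormal sub-Riemannian geodesics: Morse index and rigidity*. Ann. Inst. H. Poincaré Anal. Non Linéaire 13 (1996).

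[8] G. K. Immink. *On the summability of the formal solutions of a class of inhomogeneous linear difference equations*. Funkcial. Ekvac. 39 (1996).

[9] D. Barilari, F. Boarotto. *On the set of points of smoothness for the value function of affine optimal control problems*. arXiv:1610.07556 (2016).

[10] E. Bierstone, P. D. Milman. *Semianalytic and subanalytic sets*. Publ. Math. IHÉS 67 (1988).

[11] L. van den Dries. *A generalization of the Tarski–Seidenberg theorem, and some nondefinability results*. Bull. Amer. Math. Soc. 15 (1986).
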